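# When Does Model Geometry Learn What to Share and With Whom? An Exact Phase Diagram for Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized decentralized methods often weight each neighbor by the distance between models, hoping that the weights will discover which parameters to share and with whom. However, these distances are themselves produced by earlier averaging, and existing guarantees do not say whether this loop finds the right pattern. We settle the question for the Gaussian consensus weights of GeoSF, applied to parameter blocks of dimension at most $d$. Let the learning rate, synchronization interval and temperature scale as $t^{-a}$, $t^{b}$ and $t^{-2c}$. We prove that the method matches an oracle that knows the sharing pattern, on every graph and for all regular losses, **if and only if**

$$0<a-b<c<a-b/2\qquad\text{and}\qquad (d-2)_+\,(c-a/2)\le 1-a .$$

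Thus too much communication prevents learning. With a fixed synchronization interval, no nonincreasing temperature works. Above the critical dimension $2/a$, the interval must grow at a definite polynomial rate. With suitable schedules, the same rule attains the asymptotic covariance of the oracle's pooled estimator, using one model per client, one gradient per sample and $T^{\varepsilon}$ communication rounds.

## 1 Introduction

Decentralized federated learning lets clients train together without a server. Under heterogeneous data, two neighbors may need the same values for some parameters and different values for others. Averaging the former reduces variance, while averaging the latter introduces bias. The pattern is unknown in advance.

A popular remedy is to read the pattern off the models. GeoSF (Anonymous, 2026) alternates local training with consensus, and gives a neighbor the affinity $\exp(-\text{distance}^2/\tau)$. Its convergence theorem assumes that all resulting mixing matrices have a uniform spectral gap. This excludes the event of most interest, in which the weights disconnect incompatible groups.

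The obstacle is feedback. Incompatible clients may look close because they were just averaged, and so be averaged again. Compatible clients may drift apart through noise and never be averaged again. This raises two questions. **1)** Can model geometry alone learn what to share and with whom? **2)** How must optimization, synchronization and temperature be timed for this to happen?

Our contributions are as follows.

- We give a necessary and sufficient condition on power-law schedules, including every boundary case (Theorem 1). Sufficiency holds on arbitrary graphs, with overlapping block-wise patterns, coupled parameters and non-Gaussian noise.
- We show that fixed-interval synchronization fails for every nonincreasing temperature (Theorem 2). We also determine exactly how often clients may communicate (Corollary 1).
- We give a schedule that needs no knowledge of the pattern or its separation. It attains the oracle covariance and identifies the pattern with a nearly optimal dependence on the separation (Theorem 3).

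## 2 Related Work

**Personalized federated learning.** FedAMP (Huang et al., 2021) uses Gaussian affinities and proves convergence for a penalized objective at fixed temperature. Even et al. (2022) obtain optimal rates when similarities are known, and ask about learning them. Werner et al. (2023), Philippenko et al. (2025) and Kiselman & Levy (2026) select collaborators using peers' gradients evaluated at the receiving client's model. Labbi et al. (2026) mix updates from all clients and obtain a speedup when overall heterogeneity is small. Offline fusion penalties recover parameter-wise patterns with oracle efficiency (Ke et al., 2015; Tang & Song, 2016).

**Decentralized learning.** The closest positive result that we know is by Zhao & Sayed (2015). They cluster whole models by distance tests, but run the tests on a separate recursion that the decisions do not affect. We know of no earlier characterization of when a single closed loop succeeds.

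**Bounded-confidence dynamics.** Distance-dependent averaging is central to the model of Hegselmann & Krause (2002). Our energy function is a smooth version of the one used by Roozbehani et al. (2008). Su et al. (2017) showed that noise can merge opinions on an interval. Our dimension condition is an analogue of the test of Dvoretzky & Erdős (1951), and its proof uses Lyapunov functions in the spirit of Lamperti (1960). The new difficulty is that many clusters interact while their range of interaction shrinks.

## 3 Methodology

There are $M\ge2$ clients on an undirected graph. Client $m$ has loss $F_m$ and model $\theta_m$. We stack the models into $\theta$ and write $F(\theta)=\sum_mF_m(\theta_m)$. The stacked stochastic gradient is $g(\theta;\xi)=\nabla F(\theta)+\zeta(\theta;\xi)$, with i.i.d. samples $\xi^1,\xi^2,\dots$.

### 3.1 Geometry-Aware Consensus

The parameters are partitioned into blocks, the largest of dimension $d$. A block may be the whole model, a layer or a single parameter. A *link* $e=(m,n,j)$ is an edge together with a block, and $B_e\theta=\theta_{m,j}-\theta_{n,j}$. At temperature $\tau_t=r_t^2$, define

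$$A_e^t=\exp\big(-|B_e\theta^t|^2/r_t^2\big),\qquad L_t=\sum_eA_e^tB_e^\top B_e .$$

Let $\alpha_t$ be the diagonal matrix that multiplies block $j$ by $1/(1+\max_m\sum_nA^t_{(m,n,j)})$.

**Algorithm 1 (Geometry-aware consensus).** Start from any deterministic $\theta^1$. For $t=1,2,\dots$:

1. If $t$ is a synchronization time, set $\tilde\theta^t=(I-\alpha_tL_t)\theta^t$. Otherwise set $\tilde\theta^t=\theta^t$.
2. Set $\theta^{t+1}=\tilde\theta^t-\eta_t\,g(\tilde\theta^t;\xi^t)$.

Step 1 is Eq. (9) of GeoSF, applied to each block. The block-wise weights take over the role of its top-$K$ mask, and we omit its shrinkage term and second learning rate. The schedules and synchronization times are

$$\eta_t=\eta_0t^{-a},\qquad r_t=r_0t^{-c},\qquad t_1=1,\quad t_{k+1}=t_k+\lceil s_0t_k^{\,b}\rceil ,$$

where $0<a<1$, $0\le b<1$, $c\in\mathbb R$, $0<\eta_0\le1$ and $r_0,s_0>0$.

### 3.2 The Oracle

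Let $\theta^\star$ stack the clients' own minimizers. A link is *true* if $B_e\theta^\star=0$ and *false* otherwise. Let $P_\star$ be the set of true links. The *separation* $\Delta$ is the minimum of $|B_e\theta^\star|$ over false links.

For a set $P$ of links, let $\Pi_P$ be the orthogonal projector onto $S_P=\bigcap_{e\in P}\ker B_e$. Write $\Pi_\star=\Pi_{P_\star}$. The oracle uses the same samples and averages exactly the right parameters after every step:

$$\theta_{\rm or}^1=\Pi_\star\theta^1,\qquad \theta_{\rm or}^{t+1}=\theta^t_{\rm or}-\eta_t\Pi_\star\, g(\theta^t_{\rm or};\xi^t).$$

## 4 Theoretical Analysis

Write $x=\theta-\theta^\star$, and let $\|\cdot\|_p$ be the $L^p$ norm.

**Assumption 1 (Regular Losses).** *There are $\mu,C>0$ and a symmetric $H\succeq\mu I$ such that, for all $\theta$,*

$$\langle\nabla F(\theta),x\rangle\ge\mu|x|^2,\qquad |\nabla F(\theta)|\le C|x|,\qquad |\nabla F(\theta)-Hx|\le C|x|^2 .$$

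**Assumption 2 (Regular Noise).** *The noise has mean zero. The vector $\zeta(\theta^\star;\xi)$ has all moments and a positive definite covariance $\Sigma$. For every $p$, $\|\zeta(\theta;\xi)-\zeta(\theta^\star;\xi)\|_p\le C_p|x|$.*

Smooth strongly convex losses with Lipschitz Hessians satisfy Assumption 1. The oracle's mean squared error is of order $\eta_t$, which motivates the following definition.

**Definition 1.** *A schedule **learns** if $\mathbb E|\theta^t-\theta^t_{\rm or}|^2=o(\eta_t)$ for every graph, every initialization, and all losses and noise satisfying Assumptions 1–2.*

**Theorem 1 (Phase Diagram).** *The schedule learns if and only if*

$$0<a-b<c<a-b/2\qquad\text{and}\qquad(d-2)_+\,(c-a/2)\le1-a. \tag{1}$$

*In that case, almost surely, $A_e^t\to\mathbf 1\{e\in P_\star\}$ for every link, and $|\theta^t-\theta^t_{\rm or}|=O(t^{b/2-a+\varepsilon})$ for every $\varepsilon>0$.*

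**Remark 1.** Between synchronizations, heterogeneity separates two models by about $t^{b-a}$, and noise separates them by about $t^{b/2-a}$. The radius $r_t$ must lie between these scales. The last condition says that compatible clients who have separated will meet again. Each failure already occurs for two clients estimating means.

| Regime | Behavior |
|---|---|
| $b\ge a$ | Identical clients decorrelate between synchronizations. |
| $b<a$ and $c\le a-b$ | *Lock-in:* different clients merge forever. |
| $b<a$ and $c\ge a-b/2$ | *Evaporation:* noise separates identical clients. |
| Only the last condition fails | *Transience:* with positive probability, identical clients separate forever. |

**Corollary 1 (Communication Window).** *Let $b_\star=0$ if $d\le2/a$, and $b_\star=\frac a2-\frac{1-a}{d-2}$ otherwise. Some temperature exponent $c$ learns if and only if $b_\star<b<a$.*

This follows by eliminating $c$ from (1). For $a=1/2$ the critical dimension is four. As $d\to\infty$, the permitted number of synchronizations in $T$ steps then narrows to the range between $T^{1/2}$ and $T^{3/4}$.

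**Theorem 2 (Fixed Intervals Cannot Learn).** *Let $b=0$, and let $r_t$ be any positive nonincreasing sequence. Then at least one of the following holds.*

1. *For some pair of clients with different minimizers, $\theta_1^t-\theta_2^t\to0$ surely.*
2. *For some pair of identical clients, the ratio of their mean squared error to that of training alone has limit superior $1$. The oracle's ratio is $1/2$.*

**Theorem 3 (Oracle Efficiency).** *Fix $0<\varepsilon<1/8$, and take $a=1-\varepsilon$, $b=1-3\varepsilon$ and $c=1/2-\varepsilon$. For every $d$, Algorithm 1 uses $O(T^{3\varepsilon})$ synchronizations in $T$ steps, and*

$$\sqrt T\Big(\frac1T\sum_{t\le T}\theta^t-\theta^\star\Big)\Rightarrow\mathcal N\big(0,\ (\Pi_\star H\Pi_\star)^+\,\Sigma\,(\Pi_\star H\Pi_\star)^+\big). \tag{2}$$

*Moreover, for every $n$ and every $T\ge2\Delta^{-2/(1-8\varepsilon)}$, with probability at least $1-C_nT^{-n}$, all weights stay within $1/4$ of $\mathbf 1\{e\in P_\star\}$ from time $T$ on. The constant $C_n$ does not depend on $\Delta$.*

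**Remark 2.** The covariance in (2) is the sandwich covariance of pooled empirical risk minimization with the true pattern imposed. Distinguishing two Gaussian means at distance $\Delta$ takes order $\Delta^{-2}$ samples, so the exponent of $\Delta$ is nearly optimal.

**Corollary 2 (Nonconvex Losses).** *Suppose (1) holds. Let each $\theta_m^\star$ be a local minimizer near which $F_m$ is $C^3$ with positive definite Hessian, and let Assumption 2 hold near $\theta^\star$. Then $A_e^t\to\mathbf 1\{e\in P_\star\}$ almost surely on the event $\{\theta^t\to\theta^\star\}$.*

## 5 Conclusion

Distances between models carry enough information to learn what to share and with whom, even though averaging keeps altering them. Condition (1) gives exactly the timescales on which this works. The parameters being compared must be synchronized increasingly rarely, and larger blocks require longer intervals.

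---

The appendix contains preliminary lemmas (A), the proof of sufficiency (B), the proof of necessity (C), the remaining proofs (D), and limitations (E).

## A Preliminary Lemmas

### A.1 Notation and Standard Facts

Appendices A and B assume (1). Positive constants $C$ and $\kappa$ may change between lines. We write $O^*(t^{-\gamma})$ for a quantity that is almost surely $O(t^{-\gamma+\varepsilon})$ for every $\varepsilon>0$. *Negligible* means $O(t^{-n})$ for every $n$. A tilde denotes a value after consensus. A *cycle* is the period between consecutive synchronizations.

We use three standard facts.

- **(F1)** If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+C_p\|Y\|_p^2$. This is 2-smoothness of $L^p$.
- **(F2)** If $\|X_t\|_p=O(t^{-\gamma})$ for all $p$, then $X_t=O^*(t^{-\gamma})$, by Borel–Cantelli.
- **(F3)** If $0\le v_{t+1}\le(1-\kappa\eta_t)v_t+O(\eta_tt^{-\gamma})$, then $v_t=O(t^{-\gamma})$ (Chung's lemma). When $b<a$, the same holds for a forcing $O(t^b\eta_tt^{-\gamma})$ present only at synchronizations, by spreading it over the cycle.

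The matrix $\alpha_t$ commutes with every $B_e^\top B_e$ and every $\Pi_P$. A Laplacian has norm at most twice its largest weighted degree, and $A_e^t|B_e\theta^t|\le r_t$. Hence

$$\tfrac1MI\preceq\alpha_t\preceq I,\qquad0\preceq\alpha_tL_t\preceq(2-\tfrac2M)I,\qquad|\tilde\theta^t-\theta^t|\le Cr_t. \tag{3}$$

### A.2 Forces, Moments and Linearization

**Lemma 1 (Attractive Forces Cannot Cancel).** *Let $L=\sum_eA_eB_e^\top B_e$ with all $A_e\ge0$, and let $y\in S_P$, where $P$ may be empty. Then $|\Pi_PLy|\ge M^{-1/2}\max_eA_e|B_ey|$.*

*Proof.* Fix $e=(m,n,j)$ with $B_ey\ne0$, and put $v=B_ey/|B_ey|$. Let $w$ equal $v$ on block $j$ of every client $i$ with $\langle v,y_{i,j}\rangle\ge\langle v,y_{m,j}\rangle$, and zero elsewhere. Then $w\in S_P$ and $|w|\le\sqrt M$. Every term of $\langle w,Ly\rangle=\sum_{e'}A_{e'}\langle B_{e'}w,B_{e'}y\rangle$ is nonnegative, and the term of $e$ equals $A_e|B_ey|$. ∎

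**Lemma 2 (False Links Disappear).** *Let $0<\gamma<\gamma_0=\min\{a/2,\ c-a+b\}$. For $t\ge2\Delta^{-1/\gamma}$,*

$$\|x^t\|_p+\|\tilde x^t\|_p\le C_p\sqrt{\eta_t},$$

*with $C_p$ independent of $\Delta$. For false links, $A_e^t$ and $A_e^t|B_e\theta^t|$ are almost surely negligible. Moreover,*

$$|\theta^t-\tilde\theta^{t_k}|=O^*(t^{b/2-a})\qquad(t_k<t\le t_{k+1}). \tag{4}$$

*Proof.* Split $L_t=L_t^{\rm true}+L_t^{\rm false}$. Since $L_t^{\rm true}\theta^\star=0$, (3) gives $|\tilde x^t|\le|x^t|+f_t$. Here $f_t=|L_t^{\rm false}\theta^t|\le Cr_t$ at synchronizations, and $f_t=0$ otherwise. The assumptions and (F1) give, for large $t$,

$$\|x^{t+1}\|_p^2\le(1-\mu\eta_t)\big(\|x^t\|_p+\|f_t\|_p\big)^2+C\eta_t^2 . \tag{5}$$

By induction, $\|x^t\|_p\le v_t+v_t'$, where

$$v_{t+1}^2=(1-\mu\eta_t)v_t^2+C\eta_t^2,\qquad v'_{t+1}=\sqrt{1-\mu\eta_t}\,(v_t'+\|f_t\|_p).$$

So (F3) yields $\|x^t\|_p\le C_pt^{-\gamma_0}$.

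Once $\Delta\ge t^{-\gamma}$, the event $|x^t|>\Delta/4$ has negligible probability. Outside it, every false link satisfies $|B_e\theta^t|/r_t\ge\kappa t^{c-\gamma}$. Hence $\|f_t\|_p$ and the $L^p$ norms of the false weights are negligible, uniformly in $\Delta$. Running (5) from $t/2$ to $t$ proves the moment bound. Borel–Cantelli gives the almost sure claim.

By (F1), the local steps of a cycle move $\theta$ by at most $C(t^b\eta_t^{3/2}+t^{b/2}\eta_t)\le Ct^{b/2-a}$ in $L^p$. Now (F2) gives (4). ∎

Fix $P\subseteq P_\star$ and write $\Pi=\Pi_P$. With $\zeta^t=\zeta(\theta^\star;\xi^t)$, define

$$z^1=0,\qquad z^{t+1}=z^t-\eta_t\Pi(Hz^t+\zeta^t),\qquad D_t=|\Pi(\tilde\theta^t-\theta^t)|/r_t .$$

Classically, $z^t/\sqrt{\eta_t}\Rightarrow\mathcal N(0,\Gamma)$ (Fabian, 1968). The matrix $\Gamma$ is supported and positive definite on $S_P$, and

$$\Pi H\Gamma+\Gamma H\Pi=\Pi\Sigma\Pi. \tag{6}$$

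Any finite set of samples makes a vanishing contribution to $z^t/\sqrt{\eta_t}$, and every event can be approximated by events depending on finitely many samples. The same limit therefore holds conditionally on any event of positive probability.

**Lemma 3 (Linearization).** *We have $\Pi x^t=z^t+O^*(\eta_t)+\epsilon^t$, where for large $t$*

$$|\epsilon^{t+1}|\le(1-\mu\eta_t)\big(|\epsilon^t|+r_tD_t\big)+C\eta_t|(I-\Pi)\tilde\theta^t|. \tag{7}$$

*For $P=P_\star$, we also have $\theta^t_{\rm or}-\theta^\star=z^t+O^*(\eta_t)$.*

*Proof.* Write $g(\tilde\theta^t;\xi^t)=H\tilde x^t+\zeta^t+\rho^t$. By Lemma 2, $\rho^t$ is $O(\sqrt{\eta_t})$ in $L^p$, and its conditional mean is $O(\eta_t)$ in $L^p$. Define $n^1=\Pi x^1$ and $n^{t+1}=n^t-\eta_t\Pi(Hn^t+\rho^t)$. By (F1),

$$\|n^{t+1}\|_p^2\le(1-\mu\eta_t)\|n^t\|_p^2+C\eta_t^3,$$

so $n^t=O^*(\eta_t)$. Put $\epsilon^t=\Pi x^t-z^t-n^t$. Subtracting the recursions and using $\theta^\star\in S_P$ gives (7). The oracle satisfies (5) with $f_t=0$, and the same calculation applies to it with $\epsilon^t=0$. ∎

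## B Proof of Sufficiency

We first show that every weight converges to $0$ or $1$. We then show that no true link can have limit $0$.

### B.1 The Weights Freeze

**Lemma 4.** *Almost surely, every $A_e^t$ converges to $0$ or $1$.*

*Proof.* Let $W_k=\sum_e(1-A_e^{t_k})$ and $\phi_k=\max_eA_e^{t_k}|B_e\theta^{t_k}|/r_{t_k}$. The function $v\mapsto1-e^{-v}$ is concave. By (3) and Lemma 1, consensus therefore changes the energy $W$ by at most

$$\frac{\langle\tilde\theta,L\tilde\theta\rangle-\langle\theta,L\theta\rangle}{r^2}=\frac{-2\langle L\theta,\alpha L\theta\rangle+\langle\alpha L\theta,L\alpha L\theta\rangle}{r^2}\le-\frac{2}{M^3}\phi_k^2 .$$

In the rest of the cycle, $\theta$ moves by $o(r_t)$, by (4) and $c<a-b/2$. The radius changes by a factor $1+o(1)$. Each weight thus changes by $o(1)$, and

$$W_{k+1}\le W_k-\kappa\phi_k^2+o(1). \tag{8}$$

Suppose $\liminf W_k<\limsup W_k$. Choose a closed interval of positive length strictly between them that contains no integer. When $W_k$ lies in this interval, some weight is bounded away from both $0$ and $1$, so $\phi_k$ is bounded below. For large $k$, (8) then forces $W_{k+1}<W_k$. Upward steps are eventually too short to jump over the interval. So it cannot be crossed upward infinitely often, a contradiction.

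Thus $W_k$ converges, and (8) gives $\phi_k\to0$. The only possible limit points of a weight are then $0$ and $1$. Consensus now also moves $\theta$ by $o(r_t)$, so each weight varies by $o(1)$ over a whole cycle and must converge. ∎

Let $E_P$ be the event that exactly the links in $P$ have limit $1$. By Lemma 2, only sets $P\subseteq P_\star$ occur. Split $L_t=L_t^P+L_t^{\rm rest}$. On $E_P$, the spectrum of $\alpha_tL_t^P$ on $S_P^\perp$ eventually lies in $[\kappa,2-2/M]$. Together with (4), this gives

$$|(I-\Pi)\theta^{t_{k+1}}|\le(1-\kappa)|(I-\Pi)\theta^{t_k}|+|L^{\rm rest}_{t_k}\theta^{t_k}|+O^*(t_k^{b/2-a}). \tag{9}$$

We must show that $\mathbb P(E_P)=0$ for $P\subsetneq P_\star$. On such an event, $|x^t|/r_t\to\infty$. If $c\le a/2$, Lemma 2 and Fatou's lemma show that this has probability zero. In B.2 and B.3 we therefore fix $P\subsetneq P_\star$ and assume $c>a/2$.

### B.2 Bounding the Forces Between Clusters

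Put $\nu_t=\eta_t/r_t$ and $\lambda_t=r_t/\sqrt{\eta_t}$. Both tend to zero polynomially, and $\sqrt{\eta_t}=\nu_t\lambda_t$. Let $y^t=\Pi\theta^t$ be the vector of cluster averages, and define

$$u_{e,t}=\frac{|B_ey^t|}{r_t},\qquad u_t=\min_{e\notin P}u_{e,t},\qquad\bar u_t=\min\{u_t,\log t\},\qquad Z_t=\sum_{e\notin P}\exp(-u_{e,t}^2).$$

Let $\beta=\min\{a-b/2-c,\ 1-b\}>0$. For a small constant $\delta_0$, consider the conditions

$$|x^t|\le\nu_t/\log t,\qquad\bar u_t|(I-\Pi)\theta^t|\le\delta_0r_t,\qquad u_t^2\ge(\beta/3)\log t. \tag{10}$$

Let $\sigma$ be the first time $t\ge t_0$ at which (10) fails.

**Lemma 5.** *Almost surely on $E_P$, (10) holds for all large $t$. For every sufficiently large $t_0$,*

$$\mathbb E\sum_{t_0\le t<\sigma}\frac{D_t}{\log t}<\infty .$$

*Proof.* **Step 1: the first two conditions.** The first follows from $x^t=O^*(\sqrt{\eta_t})$.

On $E_P$ we have $(I-\Pi)\theta^t=o(r_t)$ and $u_t\to\infty$. The Gaussian tail then gives $\bar u_t|L_t^{\rm rest}\theta^t|/r_t\to0$. Over a cycle, $\bar u_t/r_t$ changes by a factor $1+o(1)$. Multiplying (9) by this ratio gives a contraction with vanishing forcing. Using (4) between synchronizations, we obtain $\bar u_t|(I-\Pi)\theta^t|/r_t\to0$.

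**Step 2: consensus increases $Z$.** Consider a synchronization at which the second condition holds and $u=u_t$ is large but at most $\log t$. Put

$$\bar L=\sum_{e\notin P}\exp(-u_{e}^2)B_e^\top B_e,\qquad G=\Pi\bar Ly/r .$$

Lemma 1 gives $\kappa ue^{-u^2}\le|G|\le Cue^{-u^2}$.

Replacing $y$ by $\theta$ moves each $B_ey/r$ by at most $2\delta_0/u$. On the set $|U|\ge u-2\delta_0/u$, the derivative of $U\mapsto Ue^{-|U|^2}$ has norm at most $Cu^2e^{-u^2}$. Since $\Pi L^P=0$,

$$h:=(\tilde y-y)/r=-\alpha(G+G'),\qquad|G'|\le C\delta_0|G| .$$

Convexity of $v\mapsto e^{-v}$ gives $\tilde Z-Z\ge-2\langle G,h\rangle-\langle h,\bar Lh\rangle$. For small $\delta_0$ and large $u$, this is at least $|G|^2/M$. Hence

$$D_t\le Cue^{-u^2},\qquad\tilde Z\ge Z\,(1+\kappa u^2e^{-u^2}). \tag{11}$$

**Step 3: the third condition.** Work on $E_P$, and suppose $Z_{t_k}\ge t_k^{-\beta/2}$ for a large $k$. By (11), consensus raises $\log Z$ by at least $\kappa t_k^{-\beta/2}$. By (4), the rest of the cycle, including the change of radius, lowers it by only $O^*(t_k^{-\beta})$. So $Z_{t_{k+1}}\ge Z_{t_k}$, and the argument repeats forever. This contradicts $Z_t\to0$.

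Thus eventually $u_{t_k}^2\ge(\beta/2)\log t_k$. Since $\bar u_t$ changes by a factor $1+o(1)$ over a cycle, the third condition follows.

**Step 4: local steps do not decrease $Z^s$ on average.** Let $s=s_t=K/\log t$ for a large constant $K\ge2$. Suppose $t_0\le t<\sigma$ and $u_t\le\log t$. Evaluate $u$, $Z$ and $G$ after consensus, which changes $u$ by at most $1$. Let $p_e=\exp(-u_e^2)/Z$. Jensen's inequality gives

$$\log(Z_{t+1}/Z)\ \ge\ X:=-\sum_{e\notin P}p_e\,(u_{e,t+1}^2-u_e^2).$$

Expand the squares, using $\sum_ep_eu_e^2\le Cu^2$ and $r_t/r_{t+1}=1+O(1/t)$. This gives

$$X=2\nu_t\langle G/Z,\zeta^t\rangle+R,\qquad\|R\|_3\le C\big(u\nu_t|\tilde x^t|+\nu_t^2+u^2/t\big)\le C\nu_t^2,$$

where moments are conditional on the past.

Lemma 1 gives $\kappa u\le|G/Z|\le Cu$. Since $\Sigma\succ0$,

$$\mathbb EX\ge-C\nu_t^2,\qquad\mathbb EX^2\ge\kappa u^2\nu_t^2,\qquad\mathbb E|X|^3\le Cu^3\nu_t^3 .$$

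The inequality $e^v\ge1+v+v^2/2+v^3/6$ holds for all real $v$. Therefore

$$\mathbb Ee^{sX}\ge1+s\nu_t^2\big(\kappa su^2-C-Cs^2u^3\nu_t\big)\ge1 .$$

The last step uses $su^2\ge K\beta/4$ with $K$ large, and $su\nu_t\to0$.

**Step 5: summation.** At a synchronization with $u_t^2\le3\log t$, we have $Z_t^s\ge e^{-3K}$. By (11), consensus then raises $Z^s$ by at least $\kappa D_t/\log t$. If $u_t^2>3\log t$, then $D_t\le Ct^{-2}$. If $u_t>\log t$, the whole step loses at most $Z_t^s\le Ct^{-K}$. Finally, replacing $s_t$ by $s_{t+1}$ costs at most $C(s_t-s_{t+1})$, because $Z$ is bounded above.

Hence, for $t_0\le t<\sigma$,

$$\mathbb E\big[Z_{t+1}^{s_{t+1}}\mid\text{past}\big]\ge Z_t^{s_t}+\kappa D_t/\log t-Ct^{-2}-C(s_t-s_{t+1}).$$

Since $Z_t^{s_t}$ is bounded, summing proves the lemma. ∎

### B.3 Compatible Clusters Meet

**Lemma 6.** $\mathbb P(E_P)=0$.

*Proof.* Suppose not. By Lemma 5, $\mathbb P(\sigma=\infty)>0$ for all large $t_0$.

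**Step 1: a Gaussian limit.** On $\{\sigma=\infty\}$, we have $\sum_tD_t/\log t<\infty$ and $|(I-\Pi)\tilde\theta^t|\le Cr_t$. Unrolling (7) gives $\epsilon^t=O(r_t\log t)=o(\sqrt{\eta_t})$. Conditionally on this event,

$$\hat x^t:=\tilde x^t/\sqrt{\eta_t}\ \Rightarrow\ N\sim\mathcal N(0,\Gamma). \tag{12}$$

Fix $e\in P_\star\setminus P$, with block dimension $d_e\le d$. Its endpoints lie in different clusters, since $B_e\Pi\theta^t\ne0$ eventually on $E_P$. So $B_e\Pi$ is surjective. Put

$$J=(B_e\Pi\Sigma\Pi B_e^\top)^{-1/2}B_e\Pi,\qquad\text{so that } J\Sigma J^\top=I .$$

**Step 2: a test function.** Choose $\gamma\in(0,1)$ so small that $\nu_t\lambda_t^{-\gamma}\to0$ and $\gamma(c-a/2)\le1-a$. Define $v$ on $\mathbb R^{d_e}\setminus\{0\}$ as follows.

- If $d_e\le2$, take $q=q'=\gamma$ and $v(Y)=|Y|^{-q}$.
- If $d_e\ge3$, take $q=d_e-2$, $q'=q-\gamma$ and $v(Y)=|Y|^{-q}-|Y|^{-q'}$.

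In both cases $\operatorname{tr}\nabla^2v=\kappa|Y|^{-q'-2}$ with $\kappa>0$. The last condition of (1) gives

$$\sum_tw_t=\infty,\qquad w_t:=\eta_t\lambda_t^q/\log t. \tag{13}$$

For a large integer $n$, define

$$\mathcal G(x)=\tfrac12\operatorname{tr}\nabla^2v(Jx)-\langle\nabla v(Jx),JHx\rangle,\qquad\Xi(x)=1+|x|^n+|Jx|^{-q'-2}.$$

Since $q+1<q'+2$, Young's inequality shows that, for small $\varepsilon>0$,

$$(\mathcal G-\varepsilon\Xi)(x)\ge\kappa|Jx|^{-q'-2}-C(1+|x|^n). \tag{14}$$

We claim that $\mathbb E(\mathcal G-\varepsilon\Xi)(N)>0$ for small $\varepsilon$. If $d_e\le2$, the expectation is $+\infty$ by (14).

If $d_e\ge3$, then $\Xi(N)$ is integrable, so it suffices to show $\mathbb E\mathcal G(N)>0$. Let $\pi$ be the density of $JN$, and let $Q=JH\Gamma J^\top$. By (6), $Q+Q^\top=I$. Gaussian regression gives $\mathbb E[JHN\mid JN=Y]=-Q\nabla\log\pi(Y)$. Integration by parts then gives

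$$-\mathbb E\langle\nabla v(JN),JHN\rangle=\int\langle\nabla v,Q\nabla\pi\rangle=-\tfrac12\int v\,\operatorname{tr}\nabla^2\pi .$$

The distributional Laplacian of $v$ is its pointwise Laplacian minus a positive point mass at $0$, which comes from $|Y|^{2-d_e}$. Hence $\mathbb E\mathcal G(N)$ is a positive multiple of $\pi(0)$, proving the claim.

Combine (12), (14), the moment bounds of Lemma 2, and $\mathbb P(t<\sigma<\infty)\to0$. Fatou's lemma gives

$$\liminf_t\ \mathbb E\big[\mathbf 1_{t<\sigma}(\mathcal G-\varepsilon\Xi)(\hat x^t)\big]>0. \tag{15}$$

**Step 3: a bounded process with divergent drift.** Let $f_q$ be a smooth function equal to $|U|^{-q}$ for $|U|\ge1$, and define $f_{q'}$ likewise. With $U^t=Jx^t/r_t$, set

$$V_t=\frac{f_q(U^t)-\mathbf 1_{d_e\ge3}\,\lambda_t^\gamma f_{q'}(U^t)}{\log t}.$$

This process is bounded, and consensus changes it by at most $CD_t/\log t$.

Because $e$ is true, $Jx^t=J\theta^t$. So for $t_0\le t<\sigma$, both $|U^t|$ and $|\tilde U^t|$ exceed $2$. After consensus, the process therefore equals $\lambda_t^qv(Y)/\log t$, where $Y=J\hat x^t$ and $|Y|\ge2\lambda_t$.

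The local step adds $-\sqrt{\eta_t}Jg$ to $Y$. Conditionally on the past, this increment has mean $-\eta_t(JH\hat x^t+O(\nu_t|\hat x^t|))$ and second moment matrix $\eta_t(I+O(\nu_t))$. Its $L^p$ norms are $O(\sqrt{\eta_t})=O(\nu_t\lambda_t)$, so increments longer than $\lambda_t$ make a negligible contribution.

Taylor's formula gives the drift $w_t\mathcal G(\hat x^t)$, with errors bounded by $Cw_t$ times

$$\nu_t|\hat x^t||\nabla v(Y)|\ +\ \nu_t\big(|Y|^{-q-2}+|Y|^{-q'-2}\big)\ +\ \frac{|Y|^{-q}+|Y|^{-q'}}{t\eta_t}.$$

The first term comes from the mean. The second comes from the second moment and the cubic remainder. The third comes from the explicit dependence of $V_t$ on $t$. Each is $o(1)\,\Xi(\hat x^t)$, uniformly. For the second term, use $|Y|^{q'-q}\le\lambda_t^{-\gamma}$.

Thus, for large $t<\sigma$,

$$\mathbb E[V_{t+1}-V_t\mid\text{past}]\ge w_t(\mathcal G-\varepsilon\Xi)(\hat x^t)-CD_t/\log t-t^{-2}.$$

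By (13), (15) and Lemma 5, $\mathbb EV_{t\wedge\sigma}\to\infty$. This contradicts boundedness. ∎

### B.4 Tracking the Oracle

We have shown that $E_{P_\star}$ holds almost surely. Take $P=P_\star$. By Lemma 2, $L_t^{\rm rest}\theta^t$ and $D_t$ are negligible. Equations (9) and (4) give $(I-\Pi)\theta^t=O^*(t^{b/2-a})$, and likewise for $\tilde\theta^t$. Then (7) and (F3) give

$$x^t=z^t+O^*(t^{b/2-a}). \tag{16}$$

By Lemma 3, $\theta^t-\theta^t_{\rm or}=O^*(t^{b/2-a})$. This is $o(\sqrt{\eta_t})$ because $b<a$. The moment bounds make $|\theta^t-\theta^t_{\rm or}|^2/\eta_t$ uniformly integrable, so the schedule learns. ∎

## C Proof of Necessity

Take two adjacent clients with losses $\frac12|\theta_m-\theta_m^\star|^2$, independent additive noise and a common initialization. The blocks evolve separately, and consensus preserves the sum of the two models.

On a block of dimension $d$, the difference $\delta^t$ starts at $0$ and obeys

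$$\tilde\delta^t=\tanh\!\Big(\frac{|\delta^t|^2}{2r_t^2}\Big)\delta^t\ \text{ at synchronizations},\qquad\delta^{t+1}=(1-\eta_t)\tilde\delta^t+\eta_t(\delta^\star+\omega^t).$$

Here $\delta^\star$ is the difference of the minimizers and $\omega^t$ is centered noise.

Except in C.1, the clients are identical, start at their minimizer, and have $\omega^t\sim\mathcal N(0,\varsigma^2I)$. The oracle then has difference zero, so learning requires $\mathbb E|\delta^t|^2=o(\eta_t)$.

If $b\ge a$, the noise within one cycle already contributes variance of order $\eta_t$, and learning fails. Assume $b<a$ from now on.

### C.1 Lock-In

Suppose $\inf_tr_tt^{a-b}>0$, which holds when $c\le a-b$. Choose $K$ such that $\eta_{t_k}(t_{k+1}-t_k)\le\frac K2t_{k+1}^{b-a}$ for all $k$. Take $\delta^\star\ne0$ and bounded nondegenerate noise with $|\delta^\star+\omega^t|\le\ell$.

We claim that $|\delta^{t_k}|\le K\ell\,t_k^{b-a}$ for all $k$, provided $\ell$ is small. Given this bound at $t_k$, the tanh factor is at most $C\ell^2$. The ratio $t_{k+1}/t_k$ is bounded, so for small $\ell$,

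$$|\tilde\delta^{t_k}|\le\tfrac K2\ell\,t_{k+1}^{b-a}.$$

The local steps of the cycle add at most the same amount, which proves the claim. Thus $\delta^t\to0$ surely, while the oracle's difference tends to $\delta^\star\neq0$.

### C.2 Evaporation

Let $r_t$ be nonincreasing. One consensus step lowers $|\delta|^2$ by at most

$$4|\delta|^2e^{-|\delta|^2/r_t^2}\le2r_t^2 .$$

Let $\delta_\circ^t$ be the difference without consensus, so that $\mathbb E|\delta_\circ^t|^2\sim d\varsigma^2\eta_t/2$. The gain $v_t=\mathbb E|\delta^t_\circ|^2-\mathbb E|\delta^t|^2$ is nonnegative and satisfies

$$v_{t+1}\le(1-\eta_t)^2\big(v_t+2r_t^2\,\mathbf 1\{t\text{ is a synchronization}\}\big).$$

Iterating from $t$ to $2t$ gives

$$\frac{v_{2t}}{\mathbb E|\delta_\circ^{2t}|^2}\le\frac{C\,(r_tt^{a-b/2})^2}{\varsigma^2}+o(1), \tag{17}$$

with $C$ independent of $\varsigma$. If $c\ge a-b/2$, a large $\varsigma$ eventually makes the right side smaller than $1/2$. So learning fails.

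### C.3 Transience

The remaining case has $c<a-b/2$, $d\ge3$ and $(d-2)(c-a/2)>1-a$. Choose $c'\in(a/2,c)$ that still satisfies the last inequality, and put $R_t=t^{-c'}$.

Divide time into windows of length of order $R_t^2/\eta_t^2$. This length tends to infinity and is $o(1/\eta_t)$. By (F1) and (F2), $\delta_\circ$ oscillates by $O^*(R_t)$ within a window.

At the start of a window, the Gaussian density bound gives

$$\mathbb P\big(|\delta^t_\circ|\le t^\varepsilon R_t\big)\le C\big(t^\varepsilon R_t/\sqrt{\eta_t}\big)^d .$$

The sum over windows is at most $C\sum_tt^{\varepsilon d}\,\eta_t(R_t/\sqrt{\eta_t})^{d-2}$, which is finite for small $\varepsilon$. So, almost surely, $|\delta_\circ^t|\ge2R_t$ for all large $t$.

Take $t_0$ large. Both $\delta^{t_0}$ and $\delta_\circ^{t_0}$ have everywhere positive densities. Hence the process $\delta_\bullet$ that starts from $\delta^{t_0}$ and omits consensus satisfies $|\delta^t_\bullet|\ge2R_t$ for all $t\ge t_0$, with some probability $p_0>0$.

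At distances of at least $R_t$, consensus moves $\delta$ by at most $t^{-2}$. On the above event, induction and (F3) therefore give $|\delta^t-\delta_\bullet^t|\le Ct^{a-2}\le R_t$ for all $t\ge t_0$.

For small $\ell$ and large $t$, $\mathbb P(|\delta_\bullet^t|\le\ell\sqrt{\eta_t})\le C\ell^d\le p_0/2$. Thus $\liminf_t\mathbb E|\delta^t|^2/\eta_t>0$. This completes the proof of Theorem 1. ∎

## D Remaining Proofs

*Proof of Theorem 2.* If $\inf_tr_tt^a>0$, then C.1 gives the first alternative. Otherwise $r_tt^a\to0$ along a subsequence. Applying (17) with $b=0$ to every block gives the second. The oracle's ratio is $1/2$ because the sum and the difference contribute equally to the error of training alone. ∎

*Proof of Theorem 3.* The exponents satisfy (1) for every $d$, since $c<a/2$. The number of synchronizations is $O(T^{1-b})$.

Since $a-b/2>1/2$, (16) gives $T^{-1/2}\sum_{t\le T}(x^t-z^t)\to0$ almost surely. For a linear recursion with positive definite matrix $A$, i.i.d. noise of covariance $S$ and steps $\eta_0t^{-a}$, the normalized average converges to $\mathcal N(0,A^{-1}SA^{-1})$ (Polyak & Juditsky, 1992). Applying this to $z^t$ on $S_{P_\star}$ proves (2).

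For identification, use Lemma 2 with $\gamma_0=1/2-3\varepsilon$ and $\gamma=1/2-4\varepsilon$. Its proof shows that the false weights are negligible in every $L^p$, uniformly in $\Delta$. True weights satisfy

$$\|1-A_e^t\|_p\le2\|x^t\|_{2p}^2/r_t^2\le C_pt^{-\varepsilon}.$$

Markov's inequality and a union bound over $t\ge T$ finish the proof. ∎

*Proof of Corollary 2.* Outside a small ball around $\theta^\star$, replace $g(\theta;\xi)$ by $Hx+\zeta(\theta^\star;\xi)$, where $H=\nabla^2F(\theta^\star)$. The modified field satisfies the inequalities of Assumptions 1–2. These are all that Appendices A and B use, and those arguments work from any starting time and state.

For each $t_0$, start the modified process from $\theta^{t_0}$. On $\{\theta^t\to\theta^\star\}$, the original process coincides with one of these countably many processes. ∎

## E Discussion of Limitations and Future Work

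The results are theoretical and concern the weighting rule. They do not analyze GeoSF's top-$K$ mask, and they do not contradict its finite-horizon experiments.

Sharing is modeled by exact equality of optimal blocks. The graph and the model dimension are fixed as $t\to\infty$, and the constants depend on both. Transience is established only with positive probability, which may be small under a common initialization.

Growing networks, approximately shared parameters and degenerate minima remain open.
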